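# Mean Rank Invariants Determine Generic Multichannel Gaussian Time Series up to Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiparameter rank invariants are functions, so they can be averaged and passed to linear statistical methods. Such methods are informative only if different populations have different means. We study this question for the sublevel multifiltration of a nondegenerate stationary Gaussian time series with any number of channels. If the series satisfies an explicit genericity condition, which holds for almost every vector autoregression, then its limiting mean rank invariant determines its law among all such series, up to time reversal. The values near one point of the diagonal suffice. For records of length $N$, the same holds for the covariances at lags below $N$. Without genericity, reversible series are still determined uniquely, and only finitely many possibilities remain for any finite set of lags. In particular, the mean rank invariant distinguishes every irreversible series in this class from its reversible symmetrization, although every linear combination of the channels has the same law under both. The proof recovers the covariances from the growth of the Taylor coefficients of the mean at imaginary filtration values. For generic or reversible series with bounded spectra, we deduce consistent estimation up to time reversal and exponentially accurate linear classification.

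## 1 Introduction

Statistical inference with a topological summary needs two guarantees. The first is *stability*: similar data should have similar summaries. The second is *identifiability*: different populations should give different values to the parameter being estimated. Stability is well understood for persistent homology. Much less is known about identifiability, especially with several filtration parameters.

Rank functions are a natural setting for this question, because their mean is an ordinary function (Robins and Turner, 2016). Wang, García-Redondo, Faugère, Henselman-Petrusek and Monod (2023) proved $L^p$ stability bounds for rank functions and used them in functional data analysis (FDA). In their experiments, rank functions of heart rate series classified patients better than standard spectral indices. Biparameter rank invariants also classified tumors better than single-parameter summaries. They close by asking whether rank invariants capture more information than other descriptors.

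We combine the two settings of their experiments and ask how much the mean multiparameter rank invariant knows about a time series with several channels. We work with stationary Gaussian series, whose law is given by the mean and the matrix-valued spectrum. The difficult part of this spectrum is the imaginary part of the cross-spectrum, which records leads and lags between channels. It has no effect on the law of any linear combination of the channels. It also changes sign under time reversal, which leaves the rank invariant unchanged.

Our main result, Theorem 6, shows that for a generic nondegenerate series **this one global sign is all that is lost**. The mean rank invariant determines every autocovariance and cross-covariance, up to simultaneous reversal of all lags. Only one of the two series being compared needs to be generic. There is no parametric, mixing or smoothness assumption.

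Three further statements hold for all nondegenerate stationary Gaussian series. Irreversibility is always detected. The ambiguity on finitely many lags is always finite. Finally, the law is determined outright if one also observes the limiting mean rank invariants obtained by shifting single channels by one step (Theorem 9).

Section 2 introduces the model and the genericity condition. Section 3 states the identifiability results, and Section 4 draws the consequences for inference. Section 5 lists limitations and open questions. All proofs are in Appendix A.

## 2 Preliminaries: Rank Invariants of Time Series

### 2.1 Multifiltrations and Rank Invariants

Let $\preceq$ be the product order on $\mathbb R^n$. A *record* is a sequence $z=(z_1,\dots,z_N)$ of points of $\mathbb R^n$, whose coordinates we call *channels*. For $x\in\mathbb R^n$, let $K_x$ be the subgraph of the path on $\{1,\dots,N\}$ induced by $\{t:z_t\preceq x\}$.

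**Definition 1** (Rank invariant; Carlsson and Zomorodian, 2009). For $x\preceq y$,
$$\beta^z(x,y):=\operatorname{rank}\big(H_0(K_x)\to H_0(K_y)\big).$$

This is the number of components of $K_y$ that meet $K_x$. For $n=1$ it is the sublevel rank function of the linearly interpolated record, as used by Wang et al. (2023).

### 2.2 Gaussian Series and Mean Rank Invariants

Let $\mathcal G_n$ be the class of stationary Gaussian series $X=(X_t)_{t\in\mathbb Z}$ in $\mathbb R^n$ that are *nondegenerate*: the covariance matrix $\Sigma_m$ of $(X_1,\dots,X_m)$ is positive definite for every $m$. Write
$$\mu=\mathbb EX_0,\qquad \Gamma_k=\operatorname{Cov}(X_k,X_0).$$
The *reversal* $(X_{-t})$ has covariances $\Gamma_k^\top$. Thus $X$ is *reversible* exactly when every $\Gamma_k$ is symmetric. For a nonempty set $I$ of channels, $X^I$ denotes the series formed by those channels.

The *mean rank invariants* of $X$ are
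$$B^X_N:=\tfrac1N\,\mathbb E\,\beta^{(X_1,\dots,X_N)},\qquad B^X_\infty:=\lim_{N\to\infty}B^X_N .$$
They are unchanged by reversal. To compute them, put
$$\ell_k(x,y):=\mathbb P\big(X_0\preceq x,\ X_{k+1}\preceq x,\ \text{and } X_t\preceq y,\ X_t\not\preceq x\text{ for }1\le t\le k\big).$$

**Lemma 2.** *Let $X\in\mathcal G_n$. Set $\omega_{N,k}=\max\{0,1-(k+1)/N\}$ and $\omega_{\infty,k}=1$. For $1\le N\le\infty$,*
$$B^X_N(x,y)=\mathbb P(X_0\preceq x)-\sum_{k\ge0}\omega_{N,k}\,\ell_k(x,y).\tag{2.1}$$
*These functions are continuous, and $0\le B_N^X-B_\infty^X\le 1/N$.*

For one channel, this is a form of the interval-crossing count used in fatigue analysis (Rychlik, 1993).

### 2.3 Linear Prediction and Generic Series

Let $E_m$ be the $mn\times n$ matrix that sends $p\in\mathbb R^n$ to the constant record $(p,\dots,p)$. Define
$$Q_m:=E_m^\top\Sigma_m^{-1}E_m,\qquad Q_0:=0 .$$
This is the Fisher information for $\mu$ in a record of length $m$. It is unchanged by reversal.

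Center $X$ and fix $k\ge 0$. The errors of the best linear predictions of $X_{k+1}$ and $X_0$ from $X_1,\dots,X_k$ have the form
$$\xi=X_{k+1}-\sum_{t=1}^k\Phi_tX_t,\qquad \bar\xi=X_0-\sum_{t=1}^k\bar\Phi_tX_t .$$
Put $A_k=\mathrm{Id}-\sum_t\Phi_t$ and $\bar A_k=\mathrm{Id}-\sum_t\bar\Phi_t$.

The next lemma is the multivariate Levinson recursion (Whittle, 1963), evaluated on constant records as in the split algorithm of Delsarte and Genin (1986). We prove it in the form we need.

**Lemma 3.** *Let $X\in\mathcal G_n$ and $k\ge0$. The matrices $A_k,\bar A_k$ are invertible, and $Q_{k+1}-Q_k$ is positive definite. Define*
$$H_k:=(Q_{k+1}-Q_k)^{-1},\qquad S_k:=\tfrac12H_k^{-1}(H_k+H_{k+1})H_k^{-1}.$$
*Then there is an antisymmetric matrix $W_k$ such that*
$$\Gamma_{k+1}=\Gamma_k^*-A_k\,(S_k+W_k)^{-1}\bar A_k^\top,\tag{2.2}$$
*where $A_k,\bar A_k,\Gamma_k^*$ depend only on $\Gamma_0,\dots,\Gamma_k$. If these covariances are symmetric, then $A_k=\bar A_k$ and $\Gamma_k^*$ is symmetric.*

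For $n=2$, let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and set
$$u_a:=(A_kS_k^{-1}\bar A_k^\top)_{aa},\qquad v_a:=(A_kJ\bar A_k^\top)_{aa},\qquad \Delta_k(X):=u_1v_2-u_2v_1 .\tag{2.3}$$
This is a rational function of $\Gamma_0,\dots,\Gamma_{k+1}$.

**Definition 4.** A series $X\in\mathcal G_n$ is *generic* if $\Delta_k(X^I)\neq0$ for every $k\ge1$ and every pair $I$ of channels.

**Proposition 5.**

1. *For all $n$, $p\ge1$ and $q\ge0$, Lebesgue-almost every causal Gaussian vector ARMA$(p,q)$ model with positive definite noise covariance is generic.*
2. *Let $X\in\mathcal G_n$ be arbitrary, and let $Y$ be generic and independent of $X$. Then $\sqrt{1-\theta}\,X+\sqrt\theta\,Y$ is generic for all but countably many $\theta\in[0,1]$.*

## 3 Identifiability from Mean Rank Invariants

**Earlier Work.** Most inverse results in persistence concern a single deterministic input. See Oudot and Solomon (2018) for a survey, and Harrington et al. (2026) for several parameters. For populations, Vishwanath et al. (2020) exhibit distinct point-cloud distributions with the same limiting topological summaries. Bagchi et al. (2026) point out that tests based on mean embeddings need a separate identifiability condition.

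The persistent homology of scalar Gaussian fields was studied by Adler et al. (2010), and simulations show that it depends on the power spectrum (Park et al., 2013; Pranav, 2021). The closest positive result we know is the recovery of a scalar Gaussian spectrum from the zero-crossing rates of a family of filtered series (Kedem, 1994). Our series is not filtered, and a scalar series has no cross-spectrum to recover. Baryshnikov (2019) detects time asymmetry by decorating bars with an orientation, whereas we use the undecorated invariant.

### 3.1 Identifiability up to Time Reversal

For $U\subset\mathbb R^n$, let $U_\preceq=\{(x,y)\in U\times U:x\preceq y\}$. We call $X$ and $\tilde X$ *$N$-indistinguishable* if $B_N^X=B_N^{\tilde X}$ on $U_\preceq$ for some nonempty open set $U$. By continuity, equality almost everywhere is enough.

**Theorem 6** (Identifiability). *Let $2\le N\le\infty$, and let $X,\tilde X\in\mathcal G_n$ be $N$-indistinguishable. Then $\tilde\mu=\mu$ and $\tilde\Gamma_0=\Gamma_0$. Moreover:*

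1. *If $X$ is generic, then either $\tilde\Gamma_k=\Gamma_k$ for all $0\le k<N$, or $\tilde\Gamma_k=\Gamma_k^\top$ for all $0\le k<N$.*
2. *If $\Gamma_k$ is symmetric for all $0\le k<N$, then $\tilde\Gamma_k=\Gamma_k$ for all these $k$.*
3. *For any $X$ and any $m<N$, the tuple $(\tilde\Gamma_1,\dots,\tilde\Gamma_m)$ lies in a set of size at most $2^{m\binom n2}$ that depends only on $X$ and $m$.*

*In particular, if $X$ is generic or reversible, then $B_\infty^X$ determines the law of $X$ within $\mathcal G_n$ up to time reversal.*

*Remark.* The set $U$ can be arbitrarily small. Features of arbitrarily small persistence, which are often discarded as noise, therefore carry all of this information.

### 3.2 Growth at Imaginary Filtration Values

The terms of (2.1) are Gaussian probabilities in high dimension and have no closed form. Normal laws have been identified from the distributions of their extremes before (Nádas, 1971; Anderson and Ghurye, 1977). Here, however, real tail asymptotics are governed by a quadratic program, and they can miss the variables whose constraints are inactive. At imaginary filtration values every variable contributes.

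**Theorem 7** (Growth formula). *Let $X\in\mathcal G_n$ and $2\le N\le\infty$, and let $e_a$ be a coordinate vector. There are entire functions $T_0,T_1,\dots$ on $\mathbb C^n$ such that, for every $x\in\mathbb R^n$ and $m\ge0$,*
$$B_N^X(x,x+\varepsilon e_a)=\sum_{j=0}^mT_j(x)\,\varepsilon^j+O(\varepsilon^{m+1})\qquad(\varepsilon\downarrow0).$$
*If $m+2\le N$ and $p\in\mathbb R^n\setminus\{0\}$, then*
$$\lim_{\tau\to\infty}\frac{2}{\tau^2}\log\big|T_m(\mathrm i\tau p)\big|=p^\top Q_{m+2}\,p .\tag{3.1}$$

Thus the mean rank invariant determines the matrices $Q_m$, and it does so for every set of channels. By (2.2), only the antisymmetric matrix $W_k$ is then missing at each lag. For two channels, $W_k$ is a single number, and each channel's own autocovariance gives one equation for it. The determinant $\Delta_k$ tests whether these two equations are independent.

### 3.3 The Exceptional Set

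For finite records, the hypothesis in Theorem 6(1) cannot simply be dropped.

**Proposition 8.** *There are $X,\tilde X\in\mathcal G_2$ with $B_4^X=B_4^{\tilde X}$ everywhere, such that $(\tilde\Gamma_k)_{k<4}$ equals neither $(\Gamma_k)_{k<4}$ nor $(\Gamma_k^\top)_{k<4}$.*

Both the exceptional set and the ambiguity of direction disappear if we also use shifted channels. Let $X^{(b)}$ be the series obtained by replacing channel $b$ of $X_t$ with channel $b$ of $X_{t+1}$. It also belongs to $\mathcal G_n$.

**Theorem 9.** *Let $X,\tilde X\in\mathcal G_n$ be arbitrary. Suppose that $X$ and $\tilde X$ are $\infty$-indistinguishable, and that so are $X^{(b)}$ and $\tilde X^{(b)}$ for $2\le b\le n$. Then $X$ and $\tilde X$ have the same law.*

## 4 Inference with Mean Rank Invariants

### 4.1 Comparison with Other Summaries

There are two common ways to avoid computing the rank invariant. One keeps only the Hilbert function $x\mapsto\beta(x,x)$, or an equivalent signed measure (Loiseaux et al., 2023). By (2.1), its mean depends only on $\mu$, $\Gamma_0$ and $\Gamma_1$.

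The other computes single-parameter barcodes of linear combinations of the channels, in the spirit of Berkouk and Petit (2022). To assess it, let $X^\circ\in\mathcal G_n$ be the reversible series with mean $\mu$ and covariances $(\Gamma_k+\Gamma_k^\top)/2$.

**Corollary 10.** *Let $X\in\mathcal G_n$ have $\Gamma_k\ne\Gamma_k^\top$ for some $k\ge1$. For every $q\in\mathbb R^n$, the scalar series $q^\top X$ and $q^\top X^\circ$ have the same law. Nevertheless, for $k<N\le\infty$, the functions $B_N^X$ and $B_N^{X^\circ}$ differ in every neighborhood of every point $(x,x)$.*

So the means of vectorized barcodes of linear projections never separate $X$ from $X^\circ$, however many projections and vectorizations are used. The mean rank invariant always does.

### 4.2 Classification and Estimation

For independent records of a common length $N$, the average of the normalized rank invariants converges to $B_N^X$. Theorem 6 then describes which alternatives a test of equal means can detect. For a single long record, identifiability and stability together give the following.

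**Corollary 11.** *Let $X\in\mathcal G_n$ be generic or reversible, with a bounded spectral density. Let $U\subset\mathbb R^n$ be nonempty, open and bounded.*

1. *Let $\tilde X\in\mathcal G_n$ have a bounded spectral density and differ in law from both $X$ and its reversal. There are a box $R\subset U_\preceq$ and $c>0$ with the following property. Comparing $N^{-1}\int_R\beta^z$ with a fixed threshold decides whether a record $z$ of length $N$ comes from $X$ or from $\tilde X$, with both error probabilities at most $e^{-cN}$ for large $N$.*
2. *Let $\Theta\subset\mathcal G_n$ contain $X$ and be compact for convergence of $\mu$ and of each $\Gamma_k$. Let $\hat X_N$ minimize*
$$\big\|N^{-1}\beta^{(X_1,\dots,X_N)}-B^Y_\infty\big\|_{L^2(U_\preceq)}$$
*over $Y\in\Theta$. Almost surely, every limit point of $(\hat X_N)$ is $X$ or its reversal.*

### 4.3 Unknown Marginal Distributions

The results extend to Gaussian series observed through unknown monotone distortions of the channels.

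**Corollary 12.** *Let $X,\tilde X\in\mathcal G_n$ have standard normal channels. Let $h,\tilde h:\mathbb R^n\to\mathbb R^n$ act on each coordinate by an increasing homeomorphism of $\mathbb R$. If $(h(X_t))$ and $(\tilde h(\tilde X_t))$ have the same limiting mean rank invariant everywhere, then $h=\tilde h$ and $B^X_\infty=B^{\tilde X}_\infty$. Hence Theorem 6 applies.*

## 5 Discussion

For stationary Gaussian series, the comparison requested by Wang et al. (2023) has a precise answer. The mean Hilbert function sees at most lags zero and one. The means of projected barcodes see at most the symmetric parts of the covariances. The mean rank invariant generically sees everything except the direction of time.

Two limitations remain. First, we do not know whether genericity is needed in Theorem 6(1) when $N=\infty$. Our condition excludes some natural series, such as two channels with identical spectra. Indeed, exchanging the channels preserves $\Delta_k$ and reversal negates it, and for such series the two operations give the same law. These series are covered by Theorem 6(3), Theorem 9 and Corollary 10, but not by Theorem 6(1).

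Second, (3.1) relies on analytic continuation and is not a stable numerical procedure. We give no rate for the estimator in Corollary 11, and the exponent $c$ there depends on the two series. Finding the statistical cost of recovering a given lag is a natural next problem.

## Appendix A: Proofs

### A.1 Preliminary Results

**Proof of Lemma 2.** List the indices $t$ with $z_t\preceq x$ in increasing order. Two consecutive listed indices lie in the same component of $K_y$ exactly when $z_t\preceq y$ at every index between them. So $\beta^z(x,y)$ is the number of listed indices minus the number of such consecutive pairs.

A pair at distance $k+1$ has $\max\{0,N-k-1\}$ possible positions. Taking expectations gives (2.1) for finite $N$. Monotone convergence gives the case $N=\infty$ and the inequality $B_N\ge B_\infty$.

Concatenating two records merges at most one pair of components. Hence $B_{MN}\ge B_N-1/N$ for all $M$, and so $B_\infty\ge B_N-1/N$. For finite $N$, the function $B_N$ is continuous because the channels have no atoms. Then $B_\infty$ is continuous as a uniform limit. ∎

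**Proof of Lemma 3.** Suppose that $q^\top A_k=0$ for some $q\neq0$. Then $q^\top\xi=\sum_{t=1}^{k+1}r_t^\top X_t$ with $r_{k+1}=q$ and $\sum_tr_t=0$. Put $s_t=-(r_1+\dots+r_t)$ and
$$Y=\sum_{t=1}^ks_t^\top X_t,\qquad Y'=\sum_{t=1}^ks_t^\top X_{t+1}.$$
Then $Y'=Y+q^\top\xi$, and the two summands are uncorrelated. Stationarity gives $\operatorname{Var}Y'=\operatorname{Var}Y$, so $\operatorname{Var}(q^\top\xi)=0$. This contradicts nondegeneracy. Hence $A_k$ is invertible, and so is $\bar A_k$ by reversal.

We now use the Schur complement identity. When a block of variables is appended to a Gaussian vector, the quadratic form of the inverse covariance increases by $r^\top V^{-1}r$. Here $r$ is the value of the block's prediction error and $V$ is the covariance of that error. The increment is unchanged if the error is multiplied by an invertible matrix.

Set $\eta=A_k^{-1}\xi$ and $\bar\eta=\bar A_k^{-1}\bar\xi$. As linear functions of the record, both take the value $p$ on the constant record $(p,\dots,p)$. Append either $X_{k+1}$ or $X_0$ to $X_1,\dots,X_k$. By stationarity,
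$$Q_{k+1}-Q_k=\operatorname{Cov}(\eta)^{-1}=\operatorname{Cov}(\bar\eta)^{-1}.$$
So this difference is positive definite, and both covariances equal $H:=H_k$.

Let $C=\operatorname{Cov}(\eta,\bar\eta)$. Up to the factor $A_k$, the error in predicting $X_{k+1}$ from $X_0,\dots,X_k$ is $\eta-CH^{-1}\bar\eta$. Its covariance is $H-CH^{-1}C^\top$, and its value on the constant record is $(H-C)H^{-1}p$. Therefore
$$Q_{k+2}-Q_{k+1}=H^{-1}(H-C)^\top\big(H-CH^{-1}C^\top\big)^{-1}(H-C)H^{-1}.$$
The left side is positive definite, so $Z:=(H-C)^{-1}$ exists. Inverting, and substituting $C=H-Z^{-1}$, we obtain
$$H_{k+1}=HZ\big(Z^{-1}+Z^{-\top}-Z^{-1}H^{-1}Z^{-\top}\big)Z^\top H=H(Z+Z^\top)H-H .$$
Thus the symmetric part of $Z$ is $S_k$. Let $W_k$ be its antisymmetric part. Since
$$\Gamma_{k+1}=\operatorname{Cov}\Big(\sum_t\Phi_tX_t,\sum_t\bar\Phi_tX_t\Big)+A_kC\bar A_k^\top,$$
formula (2.2) holds with
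$$\Gamma_k^*=\operatorname{Cov}\Big(\sum_t\Phi_tX_t,\sum_t\bar\Phi_tX_t\Big)+A_kH\bar A_k^\top .$$
The matrices $\Phi_t$, $\bar\Phi_t$, $H$ and $\Gamma_k^*$ involve only lags up to $k$.

If $\Gamma_0,\dots,\Gamma_k$ are symmetric, then $(X_0,\dots,X_k)$ has the law of $(X_{k+1},\dots,X_1)$, so $\bar\Phi_t=\Phi_{k+1-t}$. Hence $\bar A_k=A_k$, and
$$\Gamma_k^*=\sum_{s,t=1}^k\Phi_s\Gamma_{s+t-k-1}\Phi_t^\top+A_kHA_k^\top$$
is symmetric. ∎

**Proof of Proposition 5.** Consider $X_t=\Phi X_{t-1}+\varepsilon_t$ with
$$\Phi=\begin{pmatrix}1/2&1/2\\0&0\end{pmatrix},\qquad \operatorname{Cov}(\varepsilon_t)=\begin{pmatrix}1/2&0\\0&1\end{pmatrix},$$
so that $\Gamma_0=\mathrm{Id}$. For every $k\ge1$, the Markov property gives $A_k=\mathrm{Id}-\Phi$, $\bar A_k=\mathrm{Id}-\Phi^\top$ and $C=0$. Hence
$$S_k^{-1}=H_k=A_k^{-1}\operatorname{Cov}(\varepsilon_t)A_k^{-\top}=\begin{pmatrix}3&1\\1&1\end{pmatrix}.$$
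It follows that $(u_1,u_2)=(1/2,1/2)$, $(v_1,v_2)=(1/4,1/2)$ and $\Delta_k=1/8$.

The causal ARMA$(p,q)$ parameters form an open set. It is connected, since we may multiply the $j$th autoregressive coefficient by $s^j$ and let $s$ decrease to $0$. These models have an almost everywhere positive definite spectral density, so they lie in $\mathcal G_n$. Their covariances are real-analytic in the parameters, and by Lemma 3 so is each $\Delta_k(X^I)$.

This function is not identically zero: place the example above in the channels $I$ and independent white noise in the others. Its zero set is therefore null. Taking the countable union over $k$ and $I$ proves (1).

In (2), the covariances are affine in $\theta$. Each determinant is thus a rational function of $\theta$ that is nonzero at $\theta=1$, and it has finitely many zeros. ∎

### A.2 The Growth Formula

**Proof of Theorem 7.** Fix $k\ge0$. Split the coordinates of $(X_0,\dots,X_{k+1})$ into $\mathsf M=\{(t,a):1\le t\le k\}$ and the remaining set $\mathsf R$. We extend vectors indexed by either set by zero. Let $\phi$ be the density of $(X_0,\dots,X_{k+1})$, and write $E=E_{k+2}$ and $P=\Sigma_{k+2}^{-1}$. Then
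$$\ell_k(x,x+\varepsilon e_a)=\int_{[0,\varepsilon]^{\mathsf M}}g_k(x,s)\,ds,\qquad g_k(x,s):=\int_{[0,\infty)^{\mathsf R}}\phi(Ex+s-z)\,dz .$$
For $k=0$ there is no integration in $s$. For real vectors $\alpha,\alpha'$,
$$\phi(\alpha+\mathrm i\alpha')=\phi(\alpha)\exp\Big(\tfrac12\alpha'^\top P\alpha'-\mathrm i\,\alpha'^\top P(\alpha-E\mu)\Big).\tag{A.1}$$
So the integral defining $g_k$ converges locally uniformly for complex $(x,s)$, and $g_k$ is entire.

*The expansion.* The events defining the different $\ell_k$ are disjoint. For $k>m$, each of them forces channel $a$ into $(x_a,x_a+\varepsilon]$ at times $1,\dots,m+1$. By nondegeneracy, $\sum_{k>m}\ell_k=O(\varepsilon^{m+1})$. Taylor's formula in $s$, applied to the other terms of (2.1), gives the expansion with
$$T_m(x)=\mathbf 1_{m=0}\,\mathbb P(X_0\preceq x)-\omega_{N,m}\,g_m(x,0)-\sum_{1\le k<m}\ \sum_{|\gamma|=m-k}c_{k,\gamma}\,\partial_s^\gamma g_k(x,0).\tag{A.2}$$
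Here $c_{k,\gamma}=\omega_{N,k}/\prod_t(\gamma_t+1)!$. The function $\mathbb P(X_0\preceq x)$ is an integral of the same type as $g_0$, for a record of length one. So every $T_m$ is entire.

*The lower terms.* Put $x=\mathrm i\tau p$. Derivatives of $\phi$ are polynomial multiples of $\phi$. Every term of (A.2) other than $g_m$ involves a record of length at most $m+1$. By (A.1) and the monotonicity of $Q_j$, each such term is
$$O\big(\tau^me^{\tau^2p^\top Q_{m+1}p/2}\big).\tag{A.3}$$

*The leading term.* Take $k=m$. By (A.1),
$$|g_m(\mathrm i\tau p,0)|=e^{\tau^2p^\top Q_{m+2}p/2}\,|F(\tau)|,\qquad F(\tau):=\int_{[0,\infty)^{\mathsf R}}e^{\mathrm i\tau\lambda^\top z}\psi(z)\,dz .$$
Here $\lambda$ is the restriction of $PEp$ to $\mathsf R$, and $\psi(z)=\phi(-z)$ is a strictly positive Schwartz function on $\mathbb R^{\mathsf R}$.

Let $\mathsf L=\{j\in\mathsf R:\lambda_j\neq0\}$. In each variable $j\in\mathsf L$, apply once the identity
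$$\int_0^\infty e^{\mathrm i\tau\lambda_jz}f(z)\,dz=\frac{\mathrm i}{\tau\lambda_j}\Big(f(0)+\int_0^\infty e^{\mathrm i\tau\lambda_jz}f'(z)\,dz\Big).$$
After multiplication by $\tau^{|\mathsf L|}$, every resulting term that still contains an oscillatory integral tends to zero, by the Riemann–Lebesgue lemma. Hence
$$\tau^{|\mathsf L|}F(\tau)\longrightarrow\prod_{j\in\mathsf L}\frac{\mathrm i}{\lambda_j}\ \int_{[0,\infty)^{\mathsf R\setminus\mathsf L}}\psi(0,z')\,dz'\neq0 .$$
This also holds when $\mathsf L$ or $\mathsf R\setminus\mathsf L$ is empty.

Since $m+2\le N$, we have $\omega_{N,m}>0$. By Lemma 3, $p^\top Q_{m+2}p>p^\top Q_{m+1}p$. So the leading term dominates (A.3), and (3.1) follows. ∎

### A.3 Identifiability

**Lemma 13.** *Let $2\le N\le\infty$, and let $X,\tilde X\in\mathcal G_n$ be $N$-indistinguishable. Then $\tilde\mu=\mu$, $\tilde\Gamma_0=\Gamma_0$, and $Q_m(\tilde X^I)=Q_m(X^I)$ for every nonempty set $I$ of channels and every finite $m\le N$.*

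*Proof.* Choose $a\in I$. The coefficients $T_m$ of the two series in direction $e_a$ agree on $U$. Since they are entire, they agree everywhere.

Let $x_b\to+\infty$ for all $b\notin I$. By dominated convergence, this integrates out those channels in every term of (A.2). The limit is the coefficient $T_m$ of $X^I$. So $X^I$ and $\tilde X^I$ have the same coefficients at all real points, and hence at all complex points. Theorem 7 gives the claim about $Q_m$ for $m\ge2$.

As $Q_1=\Gamma_0^{-1}$, it remains to recover $\mu$ and $\Gamma_0$ from
$$T_0(x)=\mathbb P(X^I_0\preceq x)-\omega_{N,0}\,\mathbb P(X^I_0\preceq x,\ X^I_1\preceq x).$$

First take $I=\{a\}$, with variance $\sigma_a^2$. The second probability is at most $\mathbb P((X_0^a+X_1^a)/2\le x)$, and this average has variance strictly below $\sigma_a^2$. Thus
$$\log T_0(x)=-\frac{(x-\mu_a)^2}{2\sigma_a^2}+O(\log|x|)\qquad(x\to-\infty),$$
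which determines $\sigma_a$ and $\mu_a$.

Next take a pair $I$ with lag-zero correlation $\rho$, and set $x_b=\mu_b-\tau\sigma_b$ for $b\in I$. Let $Y_t$ be the sum of the two standardized channels, so that $\operatorname{Var}Y_t=2(1+\rho)$. The first probability is $\exp(-\tau^2/(1+\rho)+O(\tau))$. The upper bound comes from the event $Y_0\le-2\tau$, and the lower bound from integrating the density over a unit square at the corner $x$.

The second probability is at most $\mathbb P((Y_0+Y_1)/2\le-2\tau)$. This is negligible in comparison, because the average has strictly smaller variance. So $\tau^{-2}\log T_0(x)\to-1/(1+\rho)$, which determines $\rho$. ∎

**Lemma 14.** *Fix $k\ge0$. Consider the series in $\mathcal G_2$ with prescribed $\Gamma_0,\dots,\Gamma_k$, prescribed $Q_{k+2}$, and prescribed diagonal of $\Gamma_{k+1}$. They all have the same $\Delta_k$, and:*

1. *At most two values of $\Gamma_{k+1}$ occur.*
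2. *If $\Delta_k\ne0$, only one value occurs.*
3. *If $\Gamma_0,\dots,\Gamma_k$ are symmetric, any two values are equal or are transposes of each other.*
4. *Two distinct values differ in both off-diagonal entries.*

*Proof.* The prescribed data determine $A_k$, $\bar A_k$, $\Gamma^*_k$ and $S=S_k$, and hence the quantities in (2.3). Write $W_k=wJ$ and $\delta=\det S>0$. Then
$$(S+wJ)^{-1}=\frac{\delta S^{-1}-wJ}{\delta+w^2}.$$
By (2.2), the diagonal of $\Gamma_{k+1}$ prescribes the two numbers
$$\kappa_a=\frac{\delta u_a-wv_a}{\delta+w^2},\qquad a=1,2.\tag{A.4}$$

(1) The first rows of $A_k$ and $\bar A_k$ are nonzero. If $v_1=0$ they are parallel, and then $u_1\ne0$ because $S^{-1}$ is positive definite. Thus $(u_1,v_1)\neq(0,0)$. So (A.4) with $a=1$ is a nontrivial polynomial equation in $w$ of degree at most two.

(2) If $\Delta_k\ne0$, then (A.4) is a nonsingular linear system for $1/(\delta+w^2)$ and $w/(\delta+w^2)$. These two numbers determine $w$.

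(3) Here $A_k=\bar A_k$, so $v_1=0$ and $u_1>0$. Then (A.4) determines $w^2$. Since $\Gamma_k^*$ is symmetric, replacing $w$ by $-w$ transposes (2.2).

(4) The values for $w\ne\tilde w$ differ by
$$(w-\tilde w)\,A_k(S+wJ)^{-1}J\,(S+\tilde wJ)^{-1}\bar A_k^\top .$$
This matrix is invertible and has zero diagonal, so both of its off-diagonal entries are nonzero. ∎

**Proof of Theorem 6.** We use Lemma 13 throughout. It gives $\tilde\mu=\mu$ and $\tilde\Gamma_0=\Gamma_0$.

*Single channels.* For $n=1$ we have $W_k=0$. By (2.2), the numbers $\Gamma_0,\dots,\Gamma_k$ and $Q_{k+2}$ then determine $\Gamma_{k+1}$. Applying this inductively to each channel shows that $\Gamma_k$ and $\tilde\Gamma_k$ have the same diagonal for all $k<N$. Lemma 14 therefore applies to each pair of channels whenever $k+1<N$.

*Parts (2) and (3).* Lemma 14(1) leaves at most two choices for each pair and each lag, given the earlier lags. This proves (3). Under the hypothesis of (2), induction with Lemma 14(3) gives $\tilde\Gamma_k=\Gamma_k$ on every pair.

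*Part (1) for a pair.* Apply Lemma 14(3) with $k=0$ to a pair $I$. After reversing $\tilde X^I$ if necessary, its lag-one covariance equals that of $X^I$. This reversal changes neither the matrices $Q_m$ nor the diagonals. Since $\Delta_k(X^I)\ne0$ for $k\ge1$, induction with Lemma 14(2) gives equality at all lags below $N$.

Consequently, $\Gamma_k$ and $\tilde\Gamma_k$ have the same symmetric part. Moreover, there are signs $\epsilon_{ab}=\epsilon_{ba}$, independent of $k$, such that
$$(\tilde\Gamma_k-\tilde\Gamma_k^\top)_{ab}=\epsilon_{ab}\,(\Gamma_k-\Gamma_k^\top)_{ab}\qquad(a\neq b,\ k<N).$$

*The signs agree.* For $n\le2$ there is nothing more to prove. Otherwise, restrict to any three channels, labelled $1,2,3$. Write $\Gamma_1=G+D$ and $\tilde\Gamma_1=G+\tilde D$, with $G$ symmetric and $D,\tilde D$ antisymmetric. Every off-diagonal entry of $D$ is nonzero, since otherwise the corresponding pair would have $A_1=\bar A_1$ and hence $\Delta_1=0$.

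Let $M=(X_0+X_1)/2$ and $Y=(X_1-X_0)/2$. Then
$$\operatorname{Cov}M=\tfrac12(\Gamma_0+G),\qquad \operatorname{Cov}Y=\tfrac12(\Gamma_0-G),\qquad \operatorname{Cov}(Y,M)=\tfrac12D .$$
The constant record $(p,p)$ has $M=p$ and $Y=0$. Hence $Q_2^{-1}$ is the conditional covariance of $M$ given $Y$, that is,
$$2Q_2^{-1}=\Gamma_0+G-D^\top(\Gamma_0-G)^{-1}D .$$
The two series share $Q_2$, $\Gamma_0$ and $G$, and $\Gamma_0-G$ is positive definite. It follows that $\ker D=\ker\tilde D$.

These kernels are spanned by
$$(D_{23},D_{31},D_{12})\quad\text{and}\quad(\epsilon_{23}D_{23},\ \epsilon_{31}D_{31},\ \epsilon_{12}D_{12}).$$
All entries are nonzero, so the three signs coincide. Thus any two pairs that share a channel have the same sign, and therefore all pairs do. ∎

**Proof of Proposition 8.** Take centered series with
$$\Gamma_0=\mathrm{Id},\qquad\Gamma_1=\theta J,\qquad\Gamma_2=-\theta J,\qquad\Gamma_3=\pm\theta J,\qquad\Gamma_k=0\quad(k\ge4),$$
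using one sign for $X$ and the other for $\tilde X$. For $0<\theta<1/6$ both spectral densities are positive definite, so both series exist and lie in $\mathcal G_2$.

The functions $\mathbb P(X_0\preceq x)$, $\ell_0$ and $\ell_1$ do not involve $\Gamma_3$. Since $\Gamma_2=\Gamma_1^\top$, the vectors $X_0$ and $X_3$ have the same covariances with $X_1$ and with $X_2$. Hence $(X_3,X_1,X_2,X_0)$ has the law of $(\tilde X_0,\dots,\tilde X_3)$. The event defining $\ell_2$ is symmetric in its two endpoints, so $\ell_2$ also agrees.

By (2.1), $B_4^X=B_4^{\tilde X}$. However, $\tilde\Gamma_3\ne\Gamma_3$ and $\tilde\Gamma_1\ne\Gamma_1^\top$. ∎

**Proof of Theorem 9.** The means and autocovariances agree, as in the proof of Theorem 6. Fix $a<b$ and let $c_j=\operatorname{Cov}(X_j^a,X_0^b)$ for $j\in\mathbb Z$. At lag $k$, the off-diagonal covariances of this pair are $c_k,c_{-k}$ in $X$, and $c_{k-1},c_{-k-1}$ in $X^{(b)}$. By Lemma 13, lag zero determines $c_0$ and $c_{-1}$.

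Suppose that $c_j$ is determined for $-k-1\le j\le k$. For the pair in $X$, all covariances through lag $k+1$ are then known except $c_{k+1}$. By Lemmas 13 and 14(4), this entry is determined too. For the pair in $X^{(b)}$, all covariances through lag $k+1$ are known except $c_{-k-2}$, which is determined in the same way. Induction on $k$ completes the proof. ∎

### A.4 Consequences for Inference

**Proof of Corollary 10.** The first claim follows from $q^\top\Gamma_jq=q^\top\Gamma_j^\top q$. If the second failed, Theorem 6(2) applied to $X^\circ$ would make $\Gamma_k$ symmetric. ∎

**Proof of Corollary 11.** (1) We first record an elementary analogue of the stability bounds of Skraba and Turner (2020) and Wang et al. (2023).

Fix $(x,y)$ and an index $t$. Let $l,r\in\{0,1\}$ indicate whether the components of $K_y\setminus\{t\}$ containing $t-1$ and $t+1$ exist and meet $K_x$. The contribution of these components and of $t$ to $\beta^z(x,y)$ is:

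- $1$, if $z_t\preceq x$;
- $\max\{l,r\}$, if $z_t\preceq y$ but $z_t\not\preceq x$;
- $l+r$, otherwise.

So replacing $z_t$ by $z_t'$ changes $\beta^z(x,y)$ by at most one. It changes nothing unless some coordinate of $x$ or $y$ lies between the corresponding coordinates of $z_t$ and $z_t'$. Changing one index at a time, we obtain, for every bounded box $R$ contained in $\{x\preceq y\}$,
$$\|\beta^z-\beta^{z'}\|_{L^1(R)}\le C_R\|z-z'\|_1\le C_R\sqrt{nN}\,\|z-z'\|_2 ,$$
where $C_R$ does not depend on $N$.

By Theorem 6 and continuity, $B_\infty^X-B_\infty^{\tilde X}$ has a strict constant sign on some open box $R\subset U_\preceq$. Let $V_N=N^{-1}\int_R\beta^z$. By Lemma 2, its expectations under the two laws converge to different numbers.

An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6). Therefore each one-sided deviation of $V_N$ by $s$ has probability at most
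$$\exp\Big(-\frac{Ns^2}{2nC_R^2\|\Sigma_N\|}\Big).$$
A bounded spectral density gives $\sup_N\|\Sigma_N\|<\infty$, and the same holds for $\tilde X$. Placing the threshold midway between the two limits proves (1).

(2) A stationary Gaussian series with a spectral density is ergodic, and $\beta^z(x,y)$ is subadditive under concatenation. The subadditive ergodic theorem gives $N^{-1}\beta^{(X_1,\dots,X_N)}(x,y)\to B_\infty^X(x,y)$ almost surely for each $(x,y)$. By Fubini's theorem and bounded convergence, this convergence also holds almost surely in $L^2(U_\preceq)$.

For finite $N$, the map $Y\mapsto B_N^Y$ is continuous in the supremum norm, because nondegenerate Gaussian laws vary continuously in total variation. By Lemma 2, the same holds for $Y\mapsto B_\infty^Y$.

The minimal distance is at most the distance at $Y=X$, which tends to zero. So every limit point $Y$ of the minimizers satisfies $B_\infty^Y=B_\infty^X$ on $U_\preceq$, and Theorem 6 applies. ∎

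**Proof of Corollary 12.** Evaluate the limiting mean at $(x,x)$ and send every coordinate except $x_a$ to $+\infty$. The result is $f_\rho(h_a^{-1}(x_a))$, where $\rho$ is the lag-one correlation of channel $a$ and $f_\rho(s)=\mathbb P(X_0^a\le s<X_1^a)$.

Let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function. Then
$$f_\rho'(s)=\varphi(s)\Big(1-2\,\mathcal N\Big(s\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)\Big),\qquad f_\rho(0)=\frac{\arccos\rho}{2\pi}.$$
So $f_\rho$ is strictly increasing for $s\le0$ and strictly decreasing for $s\ge0$, and its maximum determines $\rho$.

Hence $\tilde\rho=\rho$, and the increasing homeomorphism $\tilde h_a^{-1}\circ h_a$ preserves $f_\rho$. It must fix $0$, and so it is the identity on both half-lines. Thus $h=\tilde h$. Substituting $(h(x),h(y))$ into the two limiting means gives $B^X_\infty=B^{\tilde X}_\infty$. ∎
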